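\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\lmsr}{l_{\mathrm{MSR}}}
\newcommand{\lopt}{l_{\mathrm{opt}}}

\title{Relay Range for Approximate Byzantine Consensus:\\ Order-Optimal Bounds from Connectivity and Expansion}
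\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many relay hops $l$ the multi-hop weighted mean subsequence reduced (MW-MSR) algorithm needs when each normal agent has at most $f$ Byzantine agents within $l$ hops. We consider networks in which every nonempty set of at most half of the nodes has at least $\kappa\geq 2f+1$ outside in-neighbors in total, and at least $h$ per member, where $0<h\leq 1/3$. The main result is that, for undirected networks, the worst-case number of hops is $\Theta\bigl(1+f/((\kappa-2f)h)\bigr)$, whatever the network size and the degrees. On large expanders, the classical connectivity $2f+1$ is therefore sufficient with a bounded relay range, also under bounded delays. We then ask how small the radius $l$ of the fault model can be for an arbitrary deterministic synchronous protocol without signatures, which may flood and know the whole topology. For undirected networks the answer is $\Theta(1+f/(\kappa h))$, and for $\kappa\geq4f$ it is $2f/((\kappa-2f)h)$ up to an additive constant. Hence the worst-case radius of the MW-MSR algorithm can be improved only by a constant factor if $\kappa\geq 3f$, and by a factor of order exactly $f$ if $\kappa=2f+1$. Lastly, in directed networks with $n$ nodes and fixed $f\geq2$, $\kappa$, $h$, the algorithm needs $\Theta(h^{-1}\log n)$ hops in the worst case as $n$ grows.
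\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Worst-case value of $l$ needed for Byzantine consensus under the $f$-local model.}
\label{table1}
\renewcommand{\arraystretch}{2.0}
\begin{tabular}{llll}
\toprule
Networks & Algorithm & Required $l$ & Result\\
\midrule
Undirected & MW-MSR & $\Theta\Bigl(1+\dfrac{f}{(\kappa-2f)h}\Bigr)$ & Theorem~\ref{thm:msr}\\
Directed, $f\geq2$, $n\to\infty$ & MW-MSR & $\Theta\Bigl(\dfrac{\log n}{h}\Bigr)$ & Theorem~\ref{thm:dir}\\
Undirected & Best protocol & $\Theta\Bigl(1+\dfrac{f}{\kappa h}\Bigr)$ & Theorem~\ref{thm:opt}\\
Undirected, $\kappa\geq4f$ & Best protocol & $\dfrac{2f}{(\kappa-2f)h}\pm O(1)$ & Theorem~\ref{thm:opt}\\
\bottomrule
\end{tabular}\\[2mm]
\parbox{0.9\textwidth}{\footnotesize The worst case is over the $(\kappa,h)$-networks of Definition~\ref{def:net}, with $\kappa\geq2f+1$ and $h\leq1/3$. All implied constants are absolute. Protocols are deterministic and synchronous and use no signatures.}
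\end{table}

How much of a network an agent must hear from in order to resist adversaries is a basic question in resilient consensus. With unrestricted relaying, an undirected network of $n\geq3f+1$ nodes tolerates $f$ Byzantine nodes exactly when its connectivity is at least $2f+1$ \citep{dolev1982}. Mean subsequence reduced (MSR) algorithms listen to direct neighbors only, and they need the much stronger property of graph robustness \citep{vaidya2012,leblanc2013}. Relaying over at most $l$ hops lies between these two cases. \citet{su2017} found the exact condition for synchronous iterative algorithms with such relays when there are at most $f$ Byzantine nodes in total.

\citet{yuan2024} analyzed the multi-hop weighted MSR (MW-MSR) algorithm of \citet{yuan2022} with asynchronous updates and delays. Their threat model is $f$-local, so it bounds only the number of Byzantine nodes within $l$ hops of each normal node. They proved that consensus is reached on graphs that are $(f+1)$-strictly robust with $l$ hops, and they noted that this becomes Dolev's condition when the path length is unbounded. In this model a small $l$ is valuable for two reasons. It saves messages, and it allows more adversaries in the network.

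It is therefore important to know how small $l$ can be. The answers known to us concern particular graphs. The wheel is $3$-connected but needs about $n/4$ hops for one Byzantine node \citep{su2017}, and about $n/4$ hops suffice \citep{yuan2025}. The latter work also treats cycles and complete bipartite graphs under the malicious model. For one hop, robustness and connectivity have the same thresholds in several random graph models, while deciding robustness in general is coNP-complete \citep{zhang2015}. A graph with edge expansion greater than $2f$ is $(2f+1)$-robust \citep{shahrivar2017}, but this criterion says nothing about a $(2f+1)$-connected graph whose expansion is a small constant.

This paper makes three contributions, which are summarized in Table~\ref{table1}. First, we determine the order of the worst-case relay range of the MW-MSR algorithm in undirected networks with connectivity $\kappa$ and node expansion $h\leq1/3$. The range does not depend on $n$ or on the degrees. Its leading term is inversely proportional to $h$ and to the spare connectivity $\kappa-2f$. As a consequence, we obtain a sufficient condition for strict robustness that can be tested in polynomial time and that asks for no more connectivity than flooding does.

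Second, we show how far the algorithm can be improved. We give a lower bound on the radius $l$ of the fault model which holds for all deterministic protocols without signatures, even with flooding, unlimited memory and full knowledge of the graph. We also give a synchronous protocol that matches it in order. These bounds have the same order as the MW-MSR range when $\kappa\geq3f$. When $\kappa=2f+1$, they are smaller by a factor of order $f$.

Third, we show that the independence of $n$ is lost in directed networks. For $f\geq2$, a logarithmic number of hops is sufficient and can be necessary.

The main tool is a version of Menger's theorem for short paths (Proposition~\ref{prop:fan}). Earlier results of this type, such as \citet{galil1995} and \citet{bagchi2005}, join prescribed endpoints, so their length bounds must grow with $n$ even in expanders. Robustness asks only for one well-connected node in each set, and we find such a node by averaging. The closest argument of this kind is the spider decomposition of \citet{chuzhoy2008}, reproved by \citet{chekuri2009}. It shows that a typical terminal of a $k$-connected network design can be joined cheaply to other terminals by $k$ disjoint paths. We borrow the idea of averaging over terminals. Our proof works with the dual of a flow problem instead, which yields the dependence on spare connectivity. Its uncrossing step is a multi-level analogue of the disjointness of minimum isolating cuts used by \citet{li2020}.

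Section~\ref{sec:prelim} states the model, and Section~\ref{sec:graph} develops the graph-theoretic results. Section~\ref{sec:msr} treats the MW-MSR algorithm and Section~\ref{sec:opt} treats arbitrary protocols. Section~\ref{sec:num} evaluates the bounds on examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

This section fixes the notation and recalls the facts about the MW-MSR algorithm that we use.

\subsection{Network Model}

Let $\cG=(\cV,\cE)$ be a directed graph with $n\geq2$ nodes, where $(j,i)\in\cE$ means that $j$ can send to $i$. It is \emph{undirected} if the reverse of each edge is also an edge. Paths have distinct nodes, and $|P|$ is the number of hops of a path $P$. Paths ending at a node $i$ are \emph{independent} if any two of them share only $i$. We write $\mathcal N_i^{l-}$ for the set of nodes with a path of at most $l$ hops to $i$, including $i$. The \emph{boundary} $\partial\cS$ of $\cS\subset\cV$ consists of the nodes outside $\cS$ that have an edge into $\cS$. Finally, $y^+=\max\{y,0\}$.

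\subsection{Threat Model and Resilient Consensus}

Throughout, $f\geq1$ and $l\geq1$ are integers. An unknown set $\cA\subset\cV$ of nodes is Byzantine, and the remaining nodes are normal. A Byzantine node may change its own value and the values that it relays, and it may do so differently for each neighbor.

\begin{defn}
A set $\cF\subset\cV$ is \emph{$f$-local} (with $l$ hops) if $|\mathcal N_i^{l-}\cap\cF|\leq f$ for all $i\notin\cF$. Under the \emph{$f$-local model}, $\cA$ can be any such set.
\end{defn}

This includes the $f$-total model, in which $|\cA|\leq f$. Each normal node $i$ has a real state $x_i[k]$ at time $k$. \emph{Resilient asymptotic consensus} is achieved if, for all initial states and all admissible adversaries, the normal states stay in a safety interval determined by their initial values and converge to a common limit. In synchronous systems, the safety interval is the convex hull of the normal initial states.

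\subsection{The MW-MSR Algorithm and Its Graph Condition}

In the MW-MSR algorithm with $l$ hops, node $i$ receives one value along each path of at most $l$ hops that ends at $i$. As in \citet{yuan2024}, the path attached to a message cannot be altered. A \emph{cover} of a set of messages is a set of nodes other than $i$ that meets all their paths. Node $i$ lists the messages with values above $x_i[k]$ in decreasing order, and discards the longest initial part of the list that has a cover of at most $f$ nodes. It treats the values below $x_i[k]$ symmetrically. The new state is the average of $x_i[k]$ and the remaining values. In the asynchronous version, a node uses the latest value received on each path. The delays on normal paths and the intervals between updates are then assumed to be bounded.

\begin{defn}[\citealp{yuan2024}]
The graph $\cG$ is \emph{$(f+1)$-strictly robust with $l$ hops} (under the $f$-local model) if the following holds. For every $f$-local set $\cF$ and all nonempty disjoint sets $\cV_1,\cV_2\subset\cV\setminus\cF$, there are $c\in\{1,2\}$ and a node of $\cV_c$ that is the end of $f+1$ independent paths of at most $l$ hops which start outside $\cV_c$ and avoid $\cF$.
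\end{defn}

\begin{lem}[{\citealp[Theorem~1, sufficiency]{yuan2024}}]\label{lem:yi}
If $\cG$ is $(f+1)$-strictly robust with $l$ hops, then the synchronous and asynchronous MW-MSR algorithms with $l$ hops achieve resilient asymptotic consensus under the $f$-local model.
\end{lem}

We do not use the converse. For paths of bounded length, a minimum cover can be larger than a maximum independent family \citep{lovasz1978}. Our lower bounds therefore exhibit covers directly, through the following form of the necessity argument of \citet{su2017}.

\begin{lem}\label{lem:fail}
Let $\cA$ be $f$-local, and let $\cV_1,\cV_2$ be nonempty disjoint sets of normal nodes. Suppose that, for $c=1,2$, each $i\in\cV_c$ has a set $\cT_i\not\ni i$ of at most $f$ nodes meeting every path of at most $l$ hops that starts outside $\cV_c$, avoids $\cA$ and ends at $i$. Then the synchronous MW-MSR algorithm with $l$ hops does not achieve resilient asymptotic consensus.
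\end{lem}

\begin{proof}
Let the nodes of $\cV_1$ start at $0$ and all other nodes at $1$. The Byzantine nodes write $0$ in each message that they pass to a node of $\cV_1$, and $1$ in every other message. Assume that the states in $\cV_1$ are still $0$, and that $i\in\cV_1$ receives a nonzero value. Take the longest final segment of the message path that avoids $\cA$. Its first node is not in $\cV_1$, because otherwise the value would be $0$. Hence the path meets $\cT_i$. Thus $i$ discards all nonzero values and stays at $0$. In the same way, the nodes of $\cV_2$ stay at $1$.
\end{proof}

\section{Short Independent Paths in Expanding Graphs}\label{sec:graph}

In this section, we define the networks under study and prove the graph-theoretic results behind our upper bounds.

\subsection{The Notion of $(\kappa,h)$-Networks}

\begin{defn}\label{def:net}
Let $\kappa$ be a positive integer and $0<h\leq1$. The graph $\cG$ is a \emph{$(\kappa,h)$-network} if
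\begin{equation}\label{eq:net}
|\partial\cS|\geq\max\{\kappa,\ h|\cS|\}\qquad\text{for all }\cS\subset\cV\text{ with }1\leq|\cS|\leq n/2.
\end{equation}
\end{defn}

For an undirected graph with $n\geq2\kappa$, this says that the connectivity is at least $\kappa$ and the node expansion is at least $h$. Every $\kappa$-connected graph with $n\geq2\kappa$ qualifies with $h=2\kappa/n$. In a family of expanders, $h$ can be taken independent of $n$.

Our undirected examples are built from \emph{chains}. A chain is a sequence of disjoint cliques, called \emph{groups}, in which consecutive groups are completely joined. To \emph{connect two cliques by a chain} is to join one of them completely to the first group and the other to the last group. The first example has a cut whose nodes are scattered.

\begin{lem}\label{lem:theta}
Let $\kappa\geq2f+1$, $w=\max\{\kappa-2f,2f\}$ and $l\leq(2/h-3)f/w$. There are arbitrarily large undirected $(\kappa,h)$-networks whose nodes are partitioned into nonempty sets $\cV_1,\cV_2,\cF_1,\cF_2$ such that $\cF_1$ and $\cF_2$ are $f$-local with $l$ hops and no edge joins $\cV_1$ to $\cV_2$.
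\end{lem}

\begin{proof}
Let $m\geq\kappa$. Take two cliques of size $2fm$, called poles, and connect them by $m$ disjoint chains of $2l+1$ groups. The middle group of each chain has $2f$ nodes and the other groups have $w$ nodes. Split each middle group equally between $\cF_1$ and $\cF_2$, and let $\cV_1,\cV_2$ be the two components left by deleting the middle groups. Different middle groups are at distance $2l+2$, so each $\mathcal N_i^{l-}$ meets at most one of them. Hence $\cF_1$ and $\cF_2$ are $f$-local.

It remains to check \eqref{eq:net}. We have $n=2m(lw+3f)$ and, by assumption, $lw+3f\leq2f/h$. Thus $hn/2\leq2fm<n/2$. Let $1\leq|\cS|\leq n/2$, $\cX=\partial\cS$ and $\cU=\cV\setminus(\cS\cup\cX)$. If $|\cX|\geq2fm$, then \eqref{eq:net} holds, so assume $|\cX|<2fm$. Then $\cU\neq\emptyset$. As no edge joins $\cS$ to $\cU$, each pole meets exactly one of these two sets. For the same reason, between a node of $\cS$ and a node of $\cU$ along a chain, poles included, some group lies entirely in $\cX$.

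If one pole met $\cS$ and the other met $\cU$, each chain would contain such a group, giving $|\cX|\geq2fm$. So one set $\cZ\in\{\cS,\cU\}$ misses both poles, and the other meets both. Let $\cZ$ meet $j\geq1$ chains, and let $\cX'$ be the part of $\cX$ in these chains. Each of them has two groups inside $\cX$, so
\[
|\cX'|\geq j(w+2f)\geq\max\{\kappa,4fj\}.
\]
Moreover, $|\cZ|+|\cX'|\leq j(2lw+2f)\leq4fj/h\leq|\cX'|/h$, and therefore $|\cZ|+|\cX|\leq|\cX|/h$. Finally, $|\cS|\leq|\cZ|+|\cX|$. This is clear if $\cZ=\cS$, and it follows from $|\cS|\leq n/2$ if $\cZ=\cU$.
\end{proof}

\subsection{A Certificate for the Absence of Short Paths}

Fix $\cS\subset\cV$ and $t\in\cS$. An \emph{entry path} of $t$ is a path $(v_p,\dots,v_1,v_0)$ with $v_0=t$, $v_p\notin\cS$, and all other nodes in $\cS$. A \emph{fan} at $t$ is a set of independent entry paths. If $t$ has no large fan of short paths, it need not have a small cover either. The next lemma provides a substitute. It assigns to each node an interval of levels, in such a way that few intervals cross any given level.

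\begin{lem}\label{lem:dual}
Let $\cG$ be directed or undirected. Suppose that no fan at $t$ has more than $s$ paths of at most $l$ hops. Then there are functions $a,b:\cV\to\{0,\dots,l\}$ with $a\leq b$ such that:
\begin{enumerate}
\item[(i)] $a(t)=b(t)=l$, and $a(v)=0$ for all $v\notin\cS$.
\item[(ii)] For each edge $(v,u)$ with $u\in\cS$, we have $b(v)\geq a(u)-1$ if $v\in\cS$, and $b(v)\geq a(u)$ if $v\notin\cS$.
\item[(iii)] For each $j\in\{1,\dots,l\}$, the set $\Gamma_j=\{v:a(v)<j\leq b(v)\}$ has at most $s$ nodes. In particular, $\sum_v(b(v)-a(v))\leq sl$.
\end{enumerate}
\end{lem}

\begin{proof}
Give each entry path $P$ the profit $l+1-|P|$, and let $\phi$ be the largest total profit of a fan. Paths of more than $l$ hops have nonpositive profit, so $\phi$ is attained by a fan $\mathcal P$ with at most $s$ paths.

Finding $\phi$ is a minimum-cost flow problem. Flow enters at nodes outside $\cS$ and earns $l+1$ per unit. It travels to $t$ along edges with heads in $\cS$, at cost $1$ per edge, and each node other than $t$ has capacity $1$. By linear programming duality and total unimodularity, there are nonnegative integers $z(v)$, with $z(t)=0$, such that
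\begin{equation}\label{eq:dual}
\sum_{v\in\cV}z(v)=\phi,\qquad \sum_{v\in P}z(v)\geq l+1-|P|\quad\text{for every entry path }P.
\end{equation}
For a path $(v_p,\dots,v_0)$ with $v_0=t$ and $v_1,\dots,v_{p-1}\in\cS$, define its cost as the number of nodes of $\cS$ among $v_1,\dots,v_p$, plus $z(v_1)+\dots+z(v_{p-1})$. Let $d(v)$ be the least cost of such a path starting at $v$, with $d(t)=0$, and with $d(v)=\infty$ if there is none. Set
\[
b(v)=(l-d(v))^+,\qquad a(v)=(l-d(v)-z(v))^+.
\]
For $v\notin\cS$, \eqref{eq:dual} gives $d(v)+z(v)\geq l$, which proves (i). For an edge $(v,u)$ with $u\in\cS$, we have $d(v)\leq d(u)+z(u)+1$, and the last term can be dropped if $v\notin\cS$. This proves (ii). Note also that $\sum_v(b(v)-a(v))\leq\sum_vz(v)=\phi$.

For (iii), we delete level $j$. Obtain $a',b'$ from $a,b$ by subtracting $1$ from each value that is at least $j$. This map of the integers is nondecreasing and does not increase differences. Hence $a'\leq b'$, and $a',b'$ satisfy (ii), and also (i) with $l-1$ in place of $l$. Along an entry path $(v_p,\dots,v_0)$ we get
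\[
\sum_{q=1}^p\bigl(b'(v_q)-a'(v_q)\bigr)\geq\sum_{q=1}^p\bigl(a'(v_{q-1})-a'(v_q)\bigr)-(p-1)=l-p,
\]
which is the profit of the path minus $1$. Summing over $\mathcal P$ yields
\[
\phi-s\leq\sum_v\bigl(b'(v)-a'(v)\bigr)=\sum_v\bigl(b(v)-a(v)\bigr)-|\Gamma_j|\leq\phi-|\Gamma_j|.\qedhere
\]
\end{proof}

The certificates of different nodes may overlap heavily. The following operation, applied at each node, separates them without increasing the total length of the intervals. A maximum over the empty set is taken to be $0$.

\begin{lem}\label{lem:uncross}
Let $0\leq a_t\leq b_t$ be integers indexed by a finite set $\cT$, and put
\[
\hat a_t=\Bigl(a_t-\max_{t'\neq t}b_{t'}\Bigr)^+,\qquad \hat b_t=\Bigl(b_t-\max_{t'\neq t}a_{t'}\Bigr)^+.
\]
Then $\hat a_t\leq\hat b_t$, at most one $\hat a_t$ is positive, and $\sum_t(\hat b_t-\hat a_t)\leq\sum_t(b_t-a_t)$.
\end{lem}

\begin{proof}
The first two claims follow from $a_t\leq b_t$. For each integer $j\geq1$, let $\cU_j=\{t:a_t\geq j\}$ and $\cW_j=\{t:b_t\geq j\}$, so that $\cU_j\subset\cW_j$. Then $\hat b_t$ counts the levels $j$ with $\cU_j\subset\{t\}\subset\cW_j$, and $\hat a_t$ counts those with $\cU_j=\cW_j=\{t\}$. Level $j$ contributes $|\cW_j|-|\cU_j|$ to the right-hand sum. Its contribution to the left-hand sum is $|\cW_j|$ if $\cU_j=\emptyset$, is $\min\{1,|\cW_j|-1\}$ if $|\cU_j|=1$, and is $0$ if $|\cU_j|\geq2$.
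\end{proof}

\subsection{Existence of a Short Fan}

We can now prove the main graph-theoretic result.

\begin{prop}\label{prop:fan}
Consider an undirected $(\kappa,h)$-network and an integer $s$ with $1\leq s<\kappa$. If
\begin{equation}\label{eq:fan}
l\geq2+\frac{s}{\kappa-s}\Bigl(\frac4h+6\Bigr),
\end{equation}
then every set $\cS$ with $1\leq|\cS|\leq n/2$ contains a node having a fan of $s+1$ paths of at most $l$ hops.
\end{prop}

\begin{proof}
Suppose that $\cS$ has no such node. We will find too many large disjoint subsets in $\cS$.

\emph{Step 1: Many nodes have a private outside neighbor.} Take a maximum matching between $\cS$ and $\cV\setminus\cS$. Let $\nu$ be its size and $\cT_0$ the set of its endpoints in $\cS$. By K\"onig's theorem, some set $\cK$ of $\nu$ nodes meets all edges between $\cS$ and $\cV\setminus\cS$. Then $\partial(\cS\setminus\cK)\subset\cK$, so $\nu\geq h|\cS\setminus\cK|\geq h(|\cS|-\nu)$. That is,
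\begin{equation}\label{eq:nu}
|\cS|\leq(1+1/h)\,\nu.
\end{equation}

\emph{Step 2: Many certificates avoid each other's centers.} For $t\in\cT_0$, let $a_t,b_t$ be the functions from Lemma~\ref{lem:dual}. Suppose that $t'\in\cT_0$ has $b_t(t')>0$. If $a_t(t')=0$, then $t'$ is in the set $\Gamma_1$ of $t$. If $a_t(t')>0$, then the partner of $t'$ in the matching is in that set, by (i) and (ii). By (iii), there are at most $s$ such nodes $t'$, and $t$ is one of them.

Draw an arc from $t$ to $t'\neq t$ whenever $b_t(t')>0$. The out-degrees are at most $s-1$, so each nonempty subgraph has a node incident with at most $2s-2$ arcs. Choosing such nodes greedily and deleting their neighbors gives $\cT\subset\cT_0$ with
\begin{equation}\label{eq:T}
|\cT|\geq\frac{\nu}{2s-1},\qquad b_t(t')=0\quad\text{for distinct }t,t'\in\cT.
\end{equation}

\emph{Step 3: Separation.} At each node $v$, apply Lemma~\ref{lem:uncross} to the numbers $a_t(v),b_t(v)$ with $t\in\cT$. This defines $\hat a_t(v)$ and $\hat b_t(v)$. The sets $\cC_t=\{v:\hat a_t(v)>0\}$ are disjoint, and they lie in $\cS$ by (i). By \eqref{eq:T}, $\hat a_t(t)=l$. By Lemma~\ref{lem:uncross} and (iii),
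\begin{equation}\label{eq:total}
\sum_{t\in\cT}\sum_{v\in\cV}\bigl(\hat b_t(v)-\hat a_t(v)\bigr)\leq|\cT|\,sl.
\end{equation}
Let $u\in\cS$ be adjacent to $v$. By (ii), $b_t(v)\geq a_t(u)-1$. We also have $a_{t'}(v)\leq b_{t'}(u)+1$ for each $t'$. For $v\notin\cS$ this follows from (i). For $v\in\cS$ it is (ii) for the reverse edge $(u,v)$, which exists because $\cG$ is undirected. Together these inequalities give
\begin{equation}\label{eq:edge}
\hat b_t(v)\geq\hat a_t(u)-2.
\end{equation}

\emph{Step 4: The sets $\cC_t$ are large on average.} Fix $t\in\cT$. Suppose that a set $\cX\not\ni t$ meets all entry paths of $t$. Then $\cX$ contains the boundary of the component of $t$ in the subgraph induced by $\cS\setminus\cX$, so $|\cX|\geq\kappa$. By Menger's theorem, $t$ has a fan of $\kappa$ paths, of arbitrary lengths.

For a path $(v_p,\dots,v_0)$ in this fan, let $r\geq1$ be the least index with $v_r\notin\cC_t$. By \eqref{eq:edge},
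\[
l=\sum_{q=1}^r\bigl(\hat a_t(v_{q-1})-\hat a_t(v_q)\bigr)\leq2r+\sum_{q=1}^r\bigl(\hat b_t(v_q)-\hat a_t(v_q)\bigr).
\]
The nodes $v_1,\dots,v_{r-1}$ belong to $\cC_t\setminus\{t\}$, and the paths are independent. Adding the $\kappa$ inequalities gives
\[
\kappa l\leq2\bigl(|\cC_t|-1+\kappa\bigr)+\sum_{v\in\cV}\bigl(\hat b_t(v)-\hat a_t(v)\bigr).
\]
We average over $t\in\cT$ and use \eqref{eq:total}, and then \eqref{eq:nu} and \eqref{eq:T}:
\[
(\kappa-s)l\leq2\kappa-2+\frac{2|\cS|}{|\cT|}<2\kappa+4s\Bigl(1+\frac1h\Bigr).
\]
Thus $(\kappa-s)(l-2)<s(4/h+6)$, which contradicts \eqref{eq:fan}.
\end{proof}

\section{Relay Range of the MW-MSR Algorithm}\label{sec:msr}

We now bound from both sides the number of hops that the algorithm needs.

\subsection{Undirected Networks}

The following theorem is our main result.

\begin{thm}\label{thm:msr}
Let $\kappa\geq2f+1$, and consider the MW-MSR algorithm with $l$ hops under the $f$-local model.
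\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:upper}
l\geq2+\frac{f}{\kappa-2f}\Bigl(\frac8h+12\Bigr),
\end{equation}
then every undirected $(\kappa,h)$-network is $(f+1)$-strictly robust with $l$ hops. Hence the synchronous and asynchronous algorithms achieve resilient asymptotic consensus on it.
\item[(b)] If $h\leq1/3$ and
\begin{equation}\label{eq:lower}
l\leq\frac{f}{2(\kappa-2f)h},
\end{equation}
then there are arbitrarily large undirected $(\kappa,h)$-networks on which even the synchronous algorithm fails. If $\kappa\leq3f$, it fails with only $f$ Byzantine nodes in total.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\cF$ be $f$-local, and let $\cV_1,\cV_2\subset\cV\setminus\cF$ be nonempty and disjoint. The smaller of these sets, $\cS$, has at most $n/2$ nodes. By Proposition~\ref{prop:fan} with $s=2f$, some $t\in\cS$ has $2f+1$ independent entry paths of at most $l$ hops. They lie in $\mathcal N_t^{l-}$, which contains at most $f$ nodes of $\cF$ because $t\notin\cF$. So at least $f+1$ of the paths avoid $\cF$. This proves strict robustness, and Lemma~\ref{lem:yi} gives consensus.

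(b) Suppose first that $\kappa>3f$. Then $w=\max\{\kappa-2f,2f\}\leq2(\kappa-2f)$. Since $2/h-3\geq1/h$, \eqref{eq:lower} implies the hypothesis of Lemma~\ref{lem:theta}. In the networks of that lemma, a path entering $\cV_1$ or $\cV_2$ passes through $\cF_1\cup\cF_2$. So Lemma~\ref{lem:fail} applies with $\cA=\cF_1$ and $\cT_i=\cF_2\cap\mathcal N_i^{l-}$.

For $\kappa\leq3f$, we adapt the wheel example of \citet{su2017}. Put $w_0=\kappa-2f$. Take a clique $\cQ$ containing disjoint sets $\cH,\cW,\cW'$ of sizes $4f-\kappa$, $w_0$, $w_0$. Connect $\cW$ and $\cW'$ by two disjoint chains, each made of $2l$ new groups of size $w_0$. Let $\cV_1,\cV_2$ be the node sets of these chains, and join $\cH$ completely to $\cV_1\cup\cV_2$. Choose $\cQ$ so large that $|\cQ|\geq3n/4$ and $n\geq4\kappa$.

We check \eqref{eq:net}. If $\cS$ meets $\cQ$, then $|\partial\cS|\geq|\cQ|-|\cS|\geq n/4$, which is enough. Otherwise $\cS\subset\cV_1\cup\cV_2$. Take a chain that meets $\cS$, extended by $\cW$ and $\cW'$. The boundary $\partial\cS$ contains $\cH$, the group just before the first group meeting $\cS$, and the group just after the last one. Hence $|\partial\cS|\geq4f-\kappa+2w_0=\kappa$. Also $h|\cS|\leq4hlw_0\leq2f<\kappa$ by \eqref{eq:lower}.

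Since $|\cH|\geq f$, we can take $\cA\subset\cH$ with $|\cA|=f$. Let $i$ be in the $j$th group of $\cV_c$, counted from $\cW$. On a path from outside $\cV_c$ to $i$, the last outside node lies in $\cH\cup\cW\cup\cW'$. If it lies in $\cW$, at least $j$ hops follow. If it lies in $\cW'$, at least $2l+1-j$ hops follow. Only one of these two numbers is at most $l$. Let $\cT_i$ be the union of $\cH\setminus\cA$ with $\cW$ if $j\leq l$, and with $\cW'$ otherwise. Then $|\cT_i|=3f-\kappa+w_0=f$, and Lemma~\ref{lem:fail} applies.
\end{proof}

The lower bound for $\kappa\leq3f$ does not depend on the particular trimming rule or weights. The sets $\cV_1,\cV_2,\cA$ violate Condition NC of \citet{su2017}, which is necessary for every $l$-hop iterative algorithm in their class under the $f$-total model.

The upper bound leads to a test that needs only the connectivity and one eigenvalue, both of which can be computed in polynomial time.

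\begin{cor}\label{cor:spec}
Let $\cG$ be undirected and $\kappa$-connected, with $\kappa\geq2f+1$ and $n\geq2\kappa$. Let $\Delta$ be its maximum degree and $\lambda_2$ the second smallest eigenvalue of its unweighted Laplacian. Then $\cG$ is $(f+1)$-strictly robust with $l$ hops whenever
\[
l\geq2+\frac{f}{\kappa-2f}\Bigl(\frac{16\Delta}{\lambda_2}+12\Bigr).
\]
\end{cor}

\begin{proof}
Let $1\leq|\cS|\leq n/2$. Either $\partial\cS$ is a node cut or $\partial\cS=\cV\setminus\cS$, so $|\partial\cS|\geq\kappa$. The Rayleigh quotient of the centered indicator vector of $\cS$ shows that at least $\lambda_2|\cS|(1-|\cS|/n)\geq\lambda_2|\cS|/2$ edges leave $\cS$. Thus \eqref{eq:net} holds with $h=\lambda_2/(2\Delta)$, and Theorem~\ref{thm:msr}(a) applies.
\end{proof}

A set of nodes at pairwise distances greater than $2l$ is $f$-local, and a greedy choice gives such a set with at least $n/\Delta^{2l+1}$ nodes. So in any family of $(2f+1)$-connected expanders of bounded degree with $n\geq4f+2$, one fixed relay range works for all members, and the tolerated adversary sets include sets of size linear in $n$.

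\subsection{Directed Networks}

Inequality \eqref{eq:edge} used an edge in both directions. The next theorem shows that the conclusion changes when this is not possible.

\begin{thm}\label{thm:dir}
Let $\kappa\geq2f+1$.
\begin{enumerate}
\item[(a)] A directed $(\kappa,h)$-network with $n$ nodes is $(f+1)$-strictly robust with $l$ hops if
\[
l\geq2+\frac{4f}{(\kappa-2f)h}+\frac2h\log_2n.
\]
\item[(b)] Let $f\geq2$ and $h\leq1/2$. For infinitely many $n$, there is a strongly connected directed $(\kappa,h)$-network with $n$ nodes on which the synchronous MW-MSR algorithm fails, even without any Byzantine node, whenever
\[
l\leq\frac1{4h}\log_2\frac{hn}{2\kappa}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) As in Theorem~\ref{thm:msr}(a), it suffices to find a fan of $2f+1$ paths of at most $l$ hops in each set $\cS$ with $1\leq|\cS|\leq n/2$. Suppose that $t\in\cS$ has none. Apply Lemma~\ref{lem:dual} with $s=2f$, and put $\cS_j=\{v:a(v)\geq j\}$. Then $t\in\cS_l\subset\dots\subset\cS_1\subset\cS$. For $j\geq2$, each $v\in\partial\cS_j$ has $b(v)\geq j-1$, so it lies in $\cS_{j-1}\setminus\cS_j$ or in $\Gamma_{j-1}$. Therefore
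\[
|\cS_{j-1}|\geq|\cS_j|+\max\{\kappa,h|\cS_j|\}-2f.
\]
After $k_0=\lceil4f/((\kappa-2f)h)\rceil$ of these $l-1$ steps, the size is at least $4f/h$. Each later step multiplies it by at least $1+h/2\geq2^{h/2}$. Hence $l-1\leq k_0+(2/h)\log_2n$, contrary to the assumption on $l$.

(b) Let $q=\lfloor1/(2h)\rfloor$, so that $1/(4h)\leq q\leq1/(2h)$, and let $D\geq1$. Take a complete binary tree of depth $D$, replace each edge by a path of $q$ edges, and orient all edges toward the root. Form two families of $\kappa$ disjoint copies of this tree, and let $\cV_c$ be the set of non-leaf nodes of family $c$. Add an edge from each root in $\cV_c$ to every other node of $\cV_c$, and an edge to each leaf from every other node of the graph. The graph is strongly connected, and $2\kappa\leq n\leq4\kappa q2^D$.

We check \eqref{eq:net}. If $\cS$ contains a leaf, then $\partial\cS=\cV\setminus\cS$, which is enough. Suppose that $\cS$ contains no leaf and meets $\cV_c$. Every root in $\cV_c$ lies in $\cS\cup\partial\cS$. Descending from this root to a leaf, the first node outside $\cS$ is in $\partial\cS$. Hence $|\partial\cS|\geq\kappa$.

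Next, consider a connected component of $\cS$ in the forest, and let $\beta$ be the number of its nodes that have two children. Its other nodes form at most $2\beta+1$ runs of at most $q-1$ nodes, so it has at most $2q(\beta+1)$ nodes. Exactly $\beta+1$ children of its nodes lie outside it. These children are in $\partial\cS$, and they are distinct for different components. Thus $|\partial\cS|\geq|\cS|/(2q)\geq h|\cS|$.

The bound on $l$ implies $l\leq qD$. On a path from outside $\cV_c$ to $i\in\cV_c$, the last outside node is a leaf. From there, only tree edges are available until a root is reached, which takes $qD$ hops. So if the path has at most $l$ hops, it reaches $i$ from one of the at most two children of $i$. As $f\geq2$, Lemma~\ref{lem:fail} applies with $\cA=\emptyset$.
\end{proof}

\section{Byzantine Consensus with Arbitrary Protocols}\label{sec:opt}

Theorem~\ref{thm:msr} leaves open whether a different algorithm could withstand $f$-local adversaries for a much smaller $l$. In this section, a \emph{protocol} is any deterministic synchronous algorithm without signatures. The nodes know $\cG$, have unlimited memory, and exchange arbitrary messages with their neighbors in every round. A receiver knows which neighbor sent a message, and Byzantine nodes may send anything. Relaying is thus unrestricted, and $l$ is only the radius in the $f$-local model.

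\subsection{Consensus Analysis}

We first show that, for large $l$, the scattered cut of Lemma~\ref{lem:theta} cannot exist.

\begin{lem}\label{lem:nocut}
Consider an undirected $(\kappa,h)$-network with $\kappa\geq2f+1$. Let $\mu=\max\{\kappa-2f,\kappa/2\}$ and $l\geq5+2f/(\mu h)$. If $\cF$ and $\cF'$ are $f$-local, then any two nodes outside $\cF\cup\cF'$ are joined by a path that avoids $\cF\cup\cF'$.
\end{lem}

\begin{proof}
Suppose not. Let $\cS$ be a smallest component left by deleting $\cF\cup\cF'$, and let $\cX=\partial\cS\subset\cF\cup\cF'$. Then $|\cS|\leq n/2$, and each node of $\cS$ has at most $2f$ nodes of $\cX$ within distance $l$.

Fix $v\in\cS$. Let $\cY_j$ and $\cX_j$ be the nodes of $\cS$ and of $\cX$, respectively, at distance exactly $j$ from $v$ in $\cG$. Put $y=|\cY_0|+\dots+|\cY_{l-1}|$. For $1\leq j\leq l-1$, the boundary of $\cY_0\cup\dots\cup\cY_{j-1}$ lies in $\cY_j\cup\cX_1\cup\dots\cup\cX_j$. Hence $|\cY_j|\geq\kappa-2f\geq1$, and $y>(l-1)(\kappa-2f)$. Applying \eqref{eq:net} to $\cY_j$ itself gives
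\[
\kappa\leq|\cY_{j-1}|+|\cY_{j+1}|+|\cX_{j-1}|+|\cX_j|+|\cX_{j+1}|.
\]
Summing over $1\leq j\leq l-2$, we get $(l-2)\kappa\leq2y+6f<2y+3\kappa$. The two estimates together show that $y>(l-5)\mu\geq2f/h$.

Every node of $\cX$ is adjacent to some $v\in\cS$, so it has more than $2f/h$ nodes of $\cS$ within distance $l$. Counting the pairs in $\cX\times\cS$ at distance at most $l$ gives $(2f/h)|\cX|<2f|\cS|$. This contradicts \eqref{eq:net}.
\end{proof}

We pass from cuts to protocols by three known methods. These are reliable transmission against a general family of adversary sets \citep{dolev1982,kumar2002}, the covering argument of \citet{fischer1986}, and interactive consistency. The last is the following theorem of \citet{pease1980}. In a complete synchronous network of $3f+1$ nodes, at most $f$ of them Byzantine, the normal nodes can agree in finitely many rounds on a vector with one entry per node, in which the entry of each normal node is its input.

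\begin{thm}\label{thm:opt}
Let $\kappa\geq2f+1$, and consider the $f$-local model with $l$ hops.
\begin{enumerate}
\item[(a)] If
\[
l\geq5+\frac{2f}{h\max\{\kappa-2f,\ \kappa/2\}},
\]
then every undirected $(\kappa,h)$-network has a protocol that achieves resilient asymptotic consensus, with exact agreement after finitely many rounds.
\item[(b)] If
\[
l\leq\frac{(2/h-3)f}{\max\{\kappa-2f,\ 2f\}},
\]
then there are arbitrarily large undirected $(\kappa,h)$-networks on which no protocol achieves resilient asymptotic consensus.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We may assume that some node is normal. We first simulate a direct channel from each node $u$ to each node $v$. Node $u$ sends its message along every path to $v$, and a relay accepts the copy for a given path only from its predecessor on that path. Call a message \emph{plausible} if there is an $f$-local set $\cF$, containing neither $u$ nor $v$, such that all paths avoiding $\cF$ delivered this message. Node $v$ accepts the unique plausible message if there is one, and a default message otherwise.

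Let $u$ and $v$ be normal. The true message is plausible, with $\cF=\cA$. For any $\cF$ as above, Lemma~\ref{lem:nocut} gives a path avoiding $\cF\cup\cA$, and this path delivers the true message. Hence no other message is plausible.

Next, we find a committee. For any node $v$, the ball $\mathcal N_v^{2-}$ has at least $3f+1$ nodes, since it contains a set of $f$ neighbors of $v$ together with the boundary of that set. We claim that it has at most $f$ Byzantine nodes. Otherwise, every node of $\mathcal N_v^{3-}$ has more than $f$ Byzantine nodes within $5\leq l$ hops, and so is Byzantine itself. For each neighbor $u$ of $v$, the ball $\mathcal N_u^{2-}\subset\mathcal N_v^{3-}$ then also has more than $f$ Byzantine nodes. Since $\cG$ is connected, repeating the argument shows that all nodes are Byzantine, a contradiction.

Fix in advance $3f+1$ nodes of one such ball. They run interactive consistency on their initial states over the simulated channels, and select the $(f+1)$th smallest entry of the agreed vector, reading invalid entries as $0$. This value lies between two normal initial states. Each member sends it to all nodes. Every normal node keeps its initial state until then, and adopts the value reported by a majority of the committee.

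(b) Take a network from Lemma~\ref{lem:theta}, and suppose that a protocol succeeds on it. Build a network with two copies $v^0,v^1$ of each node $v$, where $v^\beta$ runs the program of $v$ from the initial state $\beta$. For each edge $\{u,v\}$ and each $\beta\in\{0,1\}$, join $u^\beta$ to $v^{1-\beta}$ if the edge runs between $\cF_1$ and $\cV_2$, and to $v^\beta$ otherwise. Each copy of $v$ has exactly one copy of each neighbor of $v$ as a neighbor, so this system has a well-defined execution.

For fixed $\beta$, the nodes $v^\beta$ with $v\notin\cF_1$ form a copy of $\cG$ with $\cF_1$ deleted. Their behavior is that of the normal nodes in an execution on $\cG$ with $\cA=\cF_1$, in which the Byzantine nodes replay the messages of the appropriate copies. All normal initial states there equal $\beta$. By safety, these nodes keep the state $\beta$ forever.

As no edge joins $\cV_1$ to $\cV_2$, the nodes $v^0$ with $v\in\cV_1\cup\cF_1$ and the nodes $v^1$ with $v\in\cV_2$ form a copy of $\cG$ with $\cF_2$ deleted. They give an execution on $\cG$ with $\cA=\cF_2$ in which $\cV_1$ stays at $0$ and $\cV_2$ stays at $1$. This contradicts convergence to a common limit.
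\end{proof}

\subsection{Comparison with the MW-MSR Algorithm}

For given $f,\kappa,h$, let $\lmsr$ be the least positive integer such that, for all $l\geq\lmsr$, the synchronous MW-MSR algorithm with $l$ hops succeeds on every undirected $(\kappa,h)$-network under the $f$-local model with $l$ hops. Define $\lopt$ in the same way, allowing any protocol on each network.

\begin{cor}\label{cor:compare}
If $\kappa\geq2f+1$ and $h\leq1/3$, then
\[
\frac{f}{2(\kappa-2f)h}<\lmsr<3+\frac{12f}{(\kappa-2f)h},\qquad
\frac{f}{\kappa h}<\lopt<6+\frac{4f}{\kappa h}.
\]
If also $\kappa\geq4f$, then
\[
-\frac32<\lopt-\frac{2f}{(\kappa-2f)h}<6.
\]
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:msr} and~\ref{thm:opt}, using $12\leq4/h$ and $2/h-3\geq1/h$. Both maxima in Theorem~\ref{thm:opt} lie between $\kappa/2$ and $\kappa$. For $\kappa\geq4f$, both equal $\kappa-2f$, and $3f/(\kappa-2f)\leq3/2$.
\end{proof}

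Thus, for $h\leq1/3$ and $\kappa\geq(2+\epsilon)f$ with $\epsilon>0$, we have $\lmsr/\lopt=O(1+1/\epsilon)$. With this much spare connectivity, flooding, memory and global knowledge together reduce the worst-case radius by at most a factor depending on $\epsilon$. At $\kappa=2f+1$, on the other hand, $\lmsr=\Theta(f/h)$ and $\lopt=\Theta(1/h)$. We note that the protocol attaining the latter bound is expensive, as it uses all paths and examines all $f$-local sets. Its role is to locate the limit of what is possible.

\section{Numerical Examples}\label{sec:num}

Table~\ref{table2} evaluates Theorems~\ref{thm:msr} and~\ref{thm:opt} for $f=100$ and $h=1/4$. The entries are proved bounds, and they hold for networks of every size. At the minimum connectivity $201$, there are networks on which the MW-MSR algorithm fails with $200$ hops, although another protocol succeeds on them for every radius $l\geq13$. Raising the connectivity to $210$ divides both bounds on $\lmsr$ by about ten. At connectivity $300$, a range of $46$ hops is enough on every network in the class.

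\begin{table}[h]
\centering
\caption{Bounds for undirected $(\kappa,1/4)$-networks with $f=100$.}
\label{table2}
\begin{tabular}{ccc}
\toprule
$\kappa$ & $\lmsr$ lies in & $\lopt$ lies in\\
\midrule
201 & $[201,\,4402]$ & $[3,\,13]$\\
210 & $[21,\,442]$ & $[3,\,13]$\\
300 & $[3,\,46]$ & $[3,\,11]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For networks with connectivity $\kappa\geq2f+1$ and expansion $h\leq1/3$, we have determined the order of the worst-case relay range of the MW-MSR algorithm under the $f$-local Byzantine model. It is independent of the size in undirected networks, and logarithmic in directed networks when $f\geq2$. For undirected networks we have also found the order of the smallest fault radius that a deterministic protocol without signatures can always handle. The algorithm is within a constant factor of this limit when $\kappa\geq3f$, and a factor of order $f$ away from it when $\kappa=2f+1$.

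Some questions remain open. The coefficients of $1/h$ in Theorem~\ref{thm:msr} differ by a factor of $16$, and the directed lower bound does not cover $f=1$. Our lower-bound networks also have nodes of large degree, so a bound on the degrees may allow shorter relays.

\end{document}
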